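# The Cost of One Global Redistribution: Exact Fourier Ranks and Arbitrary Processor Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

The PACO algorithm of Guo, Gao, and Tang computes a discrete Fourier transform (DFT) of length $N=2^m$ on $p$ processors with one redistribution of $h_0=\frac Np(1-\frac1p)$ items per processor. It requires $p$ to be a power of two, and its volume is proved optimal only for one prescribed permutation.

We study every $p\le\sqrt N$ and all exact one-round algorithms with continuous messages. The ownership is arbitrary, provided that it is unreplicated and no processor holds more than half of the inputs or outputs. Our main tool is an exact formula. The least rank of a $t\times s$ submatrix of the length-$2^m$ Fourier matrix is the number of integers below $s$ whose bit reversal is below $t$.

If the odd part of $p$ is fixed and exceeds one, and $N/p^2$ is large enough, the optimal volume is
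$$h_0+\Theta\!\left(p\log\frac N{p^2}\right).$$
For $p=3\cdot2^a$ and even $m$, the second term is asymptotically $\frac13(p-1)\log_2(N/p^2)$. For every $p\le\sqrt N$, a balanced cache-oblivious algorithm has volume $h_0+O(p\log(2N/p^2))$ and keeps PACO's work and tall-cache miss bounds. With $p=\sqrt N-1$ and exactly balanced ownership, one round needs about $3N$ items in total, while two rounds need only about $N$.

## 1 Introduction

A parallel fast Fourier transform (FFT) can finish with a single all-to-all exchange. Guo, Gao, and Tang [7] showed that this is compatible with cache-oblivious local computation. Their algorithm, PACO, writes $N=N_1N_2$ and gives each processor a slab of columns. Every ordered pair of processors then exchanges $N/p^2$ items.

They leave two questions open. First, their volume lower bound covers only their own permutation between their own slabs. Second, $p$ must divide both $N_1$ and $N_2$, which excludes machines with 6, 48, or 96 processors. Rounding the slabs handles such machines, but for fixed $p$ it adds $\Theta(\sqrt N)$ items to the volume. We show that the necessary addition is $\Theta(\log N)$.

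**Problem setting.** The designer chooses who owns each input and each output. Messages need not be values of a Cooley–Tukey graph, or even linear functions of the input. The transform must be exact and use one communication round.

A message must have at least as many items as the rank of the Fourier submatrix joining the sender's inputs to the receiver's outputs. The folklore lower bound on this rank is $st/N$. We determine its exact minimum, which is a count of points on the graph of the bit-reversal permutation. These points form the Hammersley set of discrepancy theory, and its discrepancy is communication that no one-round algorithm can avoid.

**Contributions.**

- We find the least rank of a $t\times s$ Fourier submatrix for all $s,t$ when $N=2^m$. The appendix extends the formula to all prime powers.
- We prove that PACO's volume is optimal throughout our model. For other processor counts we find the order of the additional volume when the odd part of $p$ is fixed, and its leading constant for an infinite family.
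- We give a one-round cache-oblivious FFT for every $p\le\sqrt N$. It is balanced, needs no slab-width condition, and returns the output under the input ownership.
- We show that, under exact balance, insisting on one round can triple the total volume.

## 2 Model and Main Result

Let $N=2^m$, $\omega_N=e^{2\pi i/N}$, and $\Omega_N[k,j]=\omega_N^{-kj}$. Write $[n]=\{0,\dots,n-1\}$, and let $\pi_m$ be bit reversal on $[N]$. Logarithms have base 2 unless another base is shown.

**Problem and ownership contract.** An *ownership* partitions the inputs, and separately the outputs, among $p$ processors, where $2\le p\le\sqrt N$. Processor $q$ has $s_q$ inputs and $t_q$ outputs. We call these numbers *loads*.

An ownership is *admissible* if every load is at most $N/2$. Some cap is needed, since one processor could otherwise do everything. It is *balanced* if every load is $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$.

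**Machine and execution model.** In a *one-round algorithm*, processor $q$ sends each $q'\ne q$ a fixed number $h_{qq'}$ of complex items. The items are arbitrary continuous functions of the sender's inputs. Continuity prevents packing several scalars into one. Each processor then computes its entries of $\Omega_Nx$, by any rule, from its inputs and the items received.

Let $h$ be the largest number of items that one processor sends or receives, and let $\mu=\sum_{q\ne q'}h_{qq'}$. Let $h^*(N,p)$ be the least $h$ over all admissible ownerships and one-round algorithms.

Local costs are measured as in [7]. Each processor has an ideal cache of $M=\Omega(B^2)$ items with blocks of $B$ items, and evaluates a twiddle factor from its exponent in constant time. Throughout,
$$p=2^ar\ \ (r\text{ odd}),\qquad \lambda=\log\frac N{p^2},\qquad h_0=\frac Np\Big(1-\frac1p\Big).$$

**Theorem 1 (Main result).** *Let $N=2^m$ and $2\le p\le\sqrt N$. The following hold with absolute implied constants.*

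1. *We have $h_0\le h^*\le h_0+O(p(1+\lambda))$, and $h^*=h_0$ if $r=1$. A cache-oblivious algorithm attains the upper bound with the same balanced ownership for inputs and outputs. Per processor, its work and cache misses are*
$$O\Big(\frac Np\log N\Big)\qquad\text{and}\qquad O\Big(1+\frac N{pB}(1+\log_MN)\Big).$$
2. *If $r\ge3$, then*
$$h^*\ge h_0+\frac{(p-1)\lambda}{2r\lceil\log r\rceil}-O\big(p\log(2+\lambda)\big).$$
3. *If $r=2^\tau-1\ge3$ and $\tau$ divides $m-2a$, then*
$$h^*=h_0+\Big(1-\frac1r\Big)\frac{(p-1)\lambda}{\tau}\pm O\big(p\log(2+\lambda)\big).$$

The lower bounds rest on the following formula. For integers $0\le s,t\le N$, define
$$H_m(s,t)=\#\{u\in[s]:\pi_m(u)<t\}.$$

**Theorem 2 (Exact rank).** *For $N=2^m$, the least rank of a submatrix of $\Omega_N$ with $t$ rows and $s$ columns is $H_m(s,t)$.*

Near $p=\sqrt N$, the excess over $st/N$ can change the leading term of the volume.

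**Theorem 3 (One processor fewer).** *Let $N\ge16$ be a power of four, and let $p=\sqrt N-1$. Over balanced ownerships, the least total volume $\mu$ of a one-round algorithm lies between $3p(p-1)$ and $(3p+1)(p-1)$. A two-round algorithm with balanced ownership has total volume $N+O(\sqrt N)$.*

**Scope of optimality.** Parts 1 and 2 of Theorem 1 give $h^*-h_0=\Theta(p\lambda)$ when $r\ge3$ is fixed and $\lambda$ is large enough in terms of $r$. They do not match for unbounded $r$. Part 3 and Theorem 3 concern communication only.

## 3 Exact Ranks from Digit Reversal

### 3.1 Bit-Reversed Coordinates

Put $G_m[v,u]=\Omega_N[\pi_m(v),\pi_m(u)]$. We call $u$ an input *position* and $v$ an output position.

For $u,v\in[N/2]$ and $\varepsilon,\eta\in\{0,1\}$,
$$\pi_m(\eta N/2+u)=2\pi_{m-1}(u)+\eta,\qquad \pi_m(2v+\varepsilon)=\pi_{m-1}(v)+\varepsilon N/2.$$
Multiplying these expressions gives
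$$G_m[2v+\varepsilon,\ \eta N/2+u]=\big((-1)^\varepsilon d_v\big)^\eta\,G_{m-1}[v,u],\qquad d_v=\omega_N^{-\pi_{m-1}(v)}.\tag{1}$$
The first expression also gives
$$H_m(s,t)=\begin{cases}H_{m-1}(s,\lceil t/2\rceil),&s\le N/2,\\ \lceil t/2\rceil+H_{m-1}(s-N/2,\lfloor t/2\rfloor),&s>N/2.\end{cases}\tag{2}$$
Since $\pi_m$ is an involution, $H_m(s,t)=H_m(t,s)$.

For sets $U,V\subseteq[N]$, let $U_\eta=\{u\in[N/2]:\eta N/2+u\in U\}$. Let $V_\cup$ be the set of $v$ for which at least one of $2v,2v+1$ lies in $V$. Let $V_\cap$ be the set for which both do.

**Lemma 4 (Splitting).** *For each $\eta\in\{0,1\}$,*
$$\operatorname{rank}G_m[V,U]\ge\operatorname{rank}G_{m-1}[V_\cup,U_\eta]+\operatorname{rank}G_{m-1}[V_\cap,U_{1-\eta}].$$

*Proof.* For each $v\in V_\cup$, take one of the rows $2v,2v+1$ that lies in $V$. By (1), its part on $U_\eta$ is a nonzero multiple of $G_{m-1}[v,U_\eta]$.

For each $v\in V_\cap$, also take the sum or difference of the two rows, chosen to vanish on $U_\eta$. Its other part is a nonzero multiple of $G_{m-1}[v,U_{1-\eta}]$. These vectors form a block triangular matrix whose diagonal blocks have the two stated ranks. ∎

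### 3.2 Intersections of Down-Sets

Identify $[N]$ with $\{0,1\}^m$. A *down-set* is a set closed under changing a bit from 1 to 0. The sets $[s]$ and $\pi_m([t])$ are down-sets, and they intersect in $H_m(s,t)$ points.

The next lemma is the Boolean case of a theorem of Daykin, Kleitman, and West [3]. We include a compression proof. It uses the Harris–Kleitman inequality [9], which states that down-sets $A,C$ satisfy $|A\cap C|\ge|A||C|/N$.

**Lemma 5.** *Down-sets $A,C$ of sizes $s,t$ satisfy $|A\cap C|\ge H_m(s,t)$.*

*Proof.* For $m\le1$, every down-set is an initial segment. Let $m\ge2$ and use induction. Among the pairs of these sizes with the smallest intersection, choose one minimizing $\sum_{u\in A}u+\sum_{u\in C}\pi_m(u)$.

Any bit splits the cube into two halves. Within each half, replace $A$ by the initial segment of the same size in numerical order. Do the same to $C$ in bit-reversed order.

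The new sets are down-sets, because initial segments are nested and each set has at least as many points in the lower half as in the upper half. By induction, the intersection does not grow. Any change would lower the chosen sum, so nothing changes.

Consequently, if $x<y$, $x\notin A$, and $y\in A$, then $x$ and $y$ differ in every bit. Suppose $A\ne[s]$. Let $x$ be its least nonmember and $y$ its greatest member. Then $x<y$, so $x+y=N-1$. A number strictly between them would have to be the complement of $x$ or of $y$, which is impossible. Hence $y=x+1$ and $s=N/2$.

In that case, the Harris–Kleitman inequality gives $|A\cap C|\ge\lceil t/2\rceil=H_m(N/2,t)$. The case $C\ne\pi_m([t])$ is symmetric. In the remaining case the intersection equals $H_m(s,t)$. ∎

### 3.3 The Rank Formula

*Proof of Theorem 2.* Both directions use induction on $m$, and $m=0$ is immediate.

For the lower bound, let $|U|=s$ and $|V|=t$. Let $s_0\ge s_1$ be the sizes of the two parts of $U$, and put $t_0=|V_\cup|$ and $t_1=|V_\cap|$. Then $t_0\ge t_1$ and $t_0+t_1=t$. Apply Lemma 4 with $U_\eta$ the larger part. By induction,
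$$\operatorname{rank}G_m[V,U]\ge H_{m-1}(s_0,t_0)+H_{m-1}(s_1,t_1).$$
The right side equals $|A\cap C|$ for
$$A=[s_0]\cup(N/2+[s_1]),\qquad C=\pi_{m-1}([t_0])\cup\big(N/2+\pi_{m-1}([t_1])\big).$$
These are down-sets of sizes $s$ and $t$, so Lemma 5 applies.

For the upper bound, let $R_m(s,t)=\operatorname{rank}G_m[[t],[s]]$. If $s\le N/2$, then (1) gives $R_m(s,t)=R_{m-1}(s,\lceil t/2\rceil)$.

Otherwise, replace each complete pair of rows by its sum and difference. The differences have rank $R_{m-1}(s-N/2,\lfloor t/2\rfloor)$, and there are $\lceil t/2\rceil$ other rows. Comparison with (2) gives $R_m\le H_m$. ∎

### 3.4 The Excess Rank

Define
$$\Delta(s,t)=H_m(s,t)-\frac{st}N,$$
and let $\|z\|$ be the distance from $z$ to the nearest integer. The next identity is a form of the known discrepancy formula for the Hammersley set [11].

**Lemma 6.** *There are integers $t_0=t,t_1,\dots,t_m$ with $|t_{i+1}-t_i/2|\le\frac12$ such that*
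$$\Delta(s,t)=\sum_{i<m,\ t_i\text{ odd}}\|2^is/N\|.$$
*In particular, $\Delta(s,t)\ge0$.*

*Proof.* Subtract $st/N$ from (2). If $t$ is even, the excess equals that of the smaller instance. If $t$ is odd, it is larger by $s/N$ in the first case and by $1-s/N$ in the second. Both amounts equal $\|s/N\|$. Each step doubles $s/N$ modulo 1, so iteration gives the formula. ∎

**Lemma 7 (An odd factor forces excess).** *Let $r\ge3$ and $s,t\in\{\lfloor N/p\rfloor,\lceil N/p\rceil\}$. Then both $\Delta(s,t)$ and $\Delta(N-s,t)$ are at least*
$$\frac{\lambda-1}{2r\lceil\log r\rceil}.$$

*Proof.* Put $w=\lceil\log r\rceil$, and consider the indices $a\le i<m-a-w$ in Lemma 6. Since $r\ge3$ is odd, $\|2^e/r\|\ge1/r$ for every integer $e\ge0$. For the chosen indices,
$$\|2^is/N\|\ge\|2^{i-a}/r\|-2^{i-m}\ge\frac1{2r}.$$

By induction on $i$, we have $|t_i-2^{m-a-i}/r|<1$. Suppose $t_i,\dots,t_{i+w-1}$ are all even, with all indices in the chosen range. Then the integer $t_{i+w}=t_i/2^w$ is at distance less than $2^{-w}\le1/r$ from $2^{m-a-i-w}/r$. This is impossible.

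Every $w$ consecutive indices therefore contribute at least $1/(2r)$. Since $m-2a=\lambda+2\log r>\lambda+2w-2$, the number of disjoint such groups is
$$\Big\lfloor\frac{m-2a-w}w\Big\rfloor\ge\frac{m-2a-2w+1}w>\frac{\lambda-1}w.$$
The same proof applies to $N-s$, because $\|2^i(N-s)/N\|=\|2^is/N\|$. ∎

A *dyadic interval* is an integer interval whose length is a power of two and divides its first element. Let $c$ be a power of two. Any integer interval $W$ splits into

- dyadic intervals of length at least $c$, at most two of each length, and
- at most two *fragments*, each inside a dyadic interval of length $c$.

We call this the *$c$-decomposition* of $W$. It has at most $4+2\log(1+|W|/c)$ parts.

**Lemma 8 (Changing a load).** *For $0\le s,s',t\le N$,*
$$|\Delta(s,t)-\Delta(s',t)|\le6+2\log\big(1+|s-s'|\,t/N\big).$$

*Proof.* Assume $s'<s$ and $t\ge1$. Let $c$ be the largest power of two with $c\le N/t$, and take the $c$-decomposition of $[s',s)$. For each part $I$, compare $\#\{u\in I:\pi_m(u)<t\}$ with $|I|t/N$.

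If $I$ is dyadic, then $\pi_m(I)$ is a residue class modulo $N/|I|$, so the two numbers differ by at most 1. If $I$ is a fragment, both lie in $[0,1]$, because $t\le N/c$. Sum over the parts and use $c>N/(2t)$. ∎

## 4 Cache-Oblivious Local FFTs and a Tiled Redistribution

In this section, vectors are indexed by position, so the task is to compute $G_mx$.

### 4.1 Tiles

A *tile* is a pair $(I,I')$ of dyadic intervals with $|I||I'|=N$. For a vector $x$ supported on $I$, its *value* on this tile is $(G_mx)[\min I']$.

**Lemma 9.**

1. *If $x$ is supported on $I$, its value on a tile $(I,I')$ determines $(G_mx)[v]$ for every $v\in I'$.*
2. *Let $\alpha,\beta,n$ be powers of two with $\alpha\beta n=N$. Let $u_0,v_0\in[N]$ be multiples of $\alpha n$ and $\beta n$, respectively. Then*
$$\big(G_m[v_0+\beta v,\ u_0+\alpha u]\big)_{v,u\in[n]}$$
*is $G_{\log n}$ with its rows and columns scaled by roots of unity.*

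*Proof.* Bit reversal is additive on numbers with disjoint bits. Hence $G_m$ is multiplicative over such sums, in each argument.

For part 1, write $u=\min I+u_1$ and $v=\min I'+v_1$. Then $\pi_m(u_1)$ is a multiple of $|I'|$ and $\pi_m(v_1)$ is a multiple of $|I|$, so $G_m[v_1,u_1]=1$. It follows that
$$(G_mx)[v]=G_m[v_1,\min I]\cdot(G_mx)[\min I'].$$

For part 2, the only factor that depends on both $u$ and $v$ is $G_m[\beta v,\alpha u]$. It equals $G_{\log n}[v,u]$, because $\pi_m(\alpha u)=\beta\pi_{\log n}(u)$ and $\pi_m(\beta v)=\alpha\pi_{\log n}(v)$. ∎

We call a matrix as in part 2, or its inverse, a *scaled transform* of length $n$.

### 4.2 Arbitrary Processor Counts

Processor $q$ owns the input and output positions
$$W_q=\big[\lfloor qN/p\rfloor,\ \lfloor(q+1)N/p\rfloor\big)$$
and stores them in increasing order. Let $c$ be the power of two with $p/2<c\le p$.

**Local transform and pack.** The processor takes the $c$-decomposition of $W_q$. It pads each fragment with zeros to the enclosing dyadic interval of length $c$. Call the resulting intervals *pieces*, and write $x^I$ for the vector on piece $I$. Over all processors, these vectors sum to $x$.

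For each piece $I$, one scaled transform gives all tile values of $x^I$. Its parameters are $(\alpha,\beta,n)=(1,N/|I|,|I|)$.

**One exchange.** The value on $(I,I')$ is sent to every $q'$ for which $I'$ meets $W_{q'}$.

**Local unpack and transform.** The interval $W_{q'}$ meets at most two dyadic intervals $E$ of length $N/c$. For each of them, the receiver takes two steps.

1. For each piece $I$ of each processor, it finds a vector $\tilde x^I$ supported on the multiples of $c$ in $I$. On each tile $(I,I')$ with $I'\subseteq E$, this vector must have the received value, or zero if none was received. This takes one inverse scaled transform with parameters $(c,N/|I|,|I|/c)$.
2. It forms $\tilde x=\sum_I\tilde x^I$ and evaluates $G_m\tilde x$ on $E$. This takes one scaled transform with parameters $(c,1,N/c)$.

**Proposition 10.** *This algorithm is correct and satisfies the upper bounds in Theorem 1(1).*

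*Proof.* Let $v\in E\cap W_{q'}$. For each piece $I$, the receiver has the value of the tile whose output interval contains $v$. By Lemma 9(1), $(G_m\tilde x^I)[v]=(G_mx^I)[v]$. Summing over pieces proves correctness.

*Volume.* A processor has $O(1+\lambda)$ pieces, of total length at most $|W_q|+2c$. Piece $I$ contributes at most $|I||W_{q'}|/N+2$ items to the message for $q'$. Therefore
$$h_{qq'}\le\frac{(N/p+1+2p)(N/p+1)}N+O(1+\lambda)=\frac N{p^2}+O(1+\lambda).$$
Multiplying by $p-1$ bounds $h$. If $r=1$, each processor has one piece and each message has exactly $N/p^2$ items.

*Local costs.* Frigo et al. [6] give cache-oblivious algorithms for sorting and for the FFT. Under the tall-cache assumption, each uses $O(n\log n)$ work and $O(1+\frac nB(1+\log_Mn))$ misses on $n$ items.

A scaled transform consists of one FFT, two scalings, and two bit reversals, which can be done by sorting. Indices and exponents cost $O(\log N)$ work per item. One further sort groups the outgoing items by destination.

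Since $p(1+\lambda)=O(N/p)$, the transforms and sorts on one processor have total length $O(N/p)$. This gives the stated bounds, apart from the additive constant in the miss bound of each transform.

To remove these constants, process the pieces in increasing order, so that their data are read and written sequentially. Run every transform of length at most $\epsilon M$, for a small constant $\epsilon$, in one scratch area that stays in cache. Together these short transforms cost a constant number of scans. A longer transform absorbs its own additive constant and the $O(M/B)$ misses needed to reload the scratch area. ∎

### 4.3 Interleaved Ownership

The intervals $W_q$ need not have minimum rank. For some processor counts, another ownership comes within one of the minimum for all pairs at once.

**Proposition 11.** *Let $b=2^\tau\ge4$, $r=b-1$, $p=2^ar$, and $N=4^ab^\nu$ with $\nu\ge2$. Put*
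$$T=\frac N{p^2}+\Big(1-\frac1r\Big)\nu-\frac1{r^2}.$$
*Then $H_m(\lfloor N/p\rfloor,\lfloor N/p\rfloor)\ge T$. There is a one-round algorithm with balanced ownership in which every message has at most $T+1$ items. If $a=0$, only one sender has messages longer than $T$.*

*Proof.* Summing a geometric series gives
$$T=\sum_{i=1}^\nu\Big(1+\frac{b^{\nu-i}-1}r\Big).\tag{3}$$

*The count.* Let $\sigma=2^a(b^\nu-1)/r$, so that $\sigma\le\lfloor N/p\rfloor$. The set $[\sigma]$ consists of consecutive dyadic intervals of lengths $2^ab^{\nu-i}$, for $i=1,\dots,\nu$.

The $i$th interval starts at a multiple of $2^ab^{\nu-i+1}$. Its image under $\pi_m$ is therefore a residue class modulo $2^ab^i$ with residue below $2^ab^{i-1}$. Since $\sigma\bmod 2^ab^i\ge2^ab^{i-1}$, this class has $1+\lfloor\sigma/(2^ab^i)\rfloor$ elements below $\sigma$. That is the $i$th term of (3). Hence $H_m(\sigma,\sigma)=T$, and $H_m$ is monotone.

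*The ownership.* Read a position, from its most significant end, as an $a$-bit group number $g$, then $\nu$ base-$b$ digits, then $a$ more bits. Assign it to processor $(g,d)$, where $d\in[r]$ is its first digit different from $b-1$.

In each group, this leaves a dyadic interval of $2^a$ positions whose digits all equal $b-1$. Divide these leftover positions as evenly as possible among the group's $r$ processors. Use this balanced assignment for both inputs and outputs.

*The messages.* Apart from leftovers, a sender owns one dyadic interval of length $2^ab^{\nu-i}$ for each $i$. The output interval of a tile on it is specified by a group and a prefix of $\nu-i$ digits.

Fix a receiver $(g',d')$. Exactly $(b^{\nu-i}-1)/r$ prefixes have $d'$ as their first digit different from $b-1$. The only other prefix that can meet the receiver's positions has all digits equal to $b-1$. By (3), at most $T$ tile values are needed.

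The sender's leftovers, padded with zeros, need one more tile, whose output interval is the whole group $g'$. By Lemma 9(1), these values determine the sender's contribution to all of the receiver's outputs. If $a=0$, there is only one leftover position. ∎

## 5 Analysis and Optimality

### 5.1 Lower Bounds

**Lemma 12.** *Every one-round algorithm satisfies $h_{qq'}\ge H_m(s_q,t_{q'})$ for all $q\ne q'$.*

*Proof.* Set the inputs of all processors other than $q$ to zero. The outputs of $q'$ are now a linear function of the inputs of $q$. By Theorem 2, its rank $\rho$ is at least $H_m(s_q,t_{q'})$.

On a complement of the kernel, distinct inputs give distinct outputs and hence distinct messages. The message is thus a continuous injection from $\mathbb C^\rho$ into $\mathbb C^{h_{qq'}}$. Invariance of domain gives $h_{qq'}\ge\rho$. ∎

A designer could avoid the excess by choosing loads with shorter binary expansions. The next result shows that the resulting imbalance cancels almost all of the gain.

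**Proposition 13.** *Let $p\ge3$, $\bar s=\lfloor N/p\rfloor$, and $\bar\Delta=\Delta(\bar s,\bar s)$. Every one-round algorithm with admissible ownership satisfies*
$$h\ge h_0+(p-1)\bar\Delta-O\big(p\log(2+\lambda)\big).$$

*Proof.* Let $L=N/p+\delta$ be the largest of the $2p$ loads. By Lemmas 6 and 12, its owner sends or receives at least $L(N-L)/N$ items. Since $L\le N/2$,
$$h\ge h_0+\delta\Big(1-\frac2p-\frac\delta N\Big)\ge h_0+\frac\delta6.\tag{4}$$

Put $\ell=\lambda+2$. Lemma 8 with $s'=0$ gives $\bar\Delta\le4\ell$. If $\delta\ge24p\ell$, then (4) finishes the proof. So assume $\delta<24p\ell$, which implies $L=O(N/p)$.

Call a load *typical* if it is at least $L-24p\ell^2$. The numbers $L-s_q$ are nonnegative and have mean $\delta$. Hence at most $p/\ell$ input loads are atypical, and the same holds for output loads.

A typical load is within $O(p\ell^2)$ of $\bar s$. For typical $s_q$ and $t_{q'}$, applying Lemma 8 in each argument gives
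$$\Delta(s_q,t_{q'})\ge\bar\Delta-O(\log\ell).$$
There are at most $2p^2/\ell$ other pairs, and each has $\Delta\ge0\ge\bar\Delta-4\ell$. Therefore
$$\sum_{q\ne q'}\Delta(s_q,t_{q'})\ge p(p-1)\bar\Delta-O(p^2\log\ell).\tag{5}$$

Next, $\sum_q|s_q-N/p|\le2p\delta$, and likewise for the output loads. Hence
$$\sum_{q\ne q'}\frac{s_qt_{q'}}N=ph_0-\frac1N\sum_q\Big(s_q-\frac Np\Big)\Big(t_q-\frac Np\Big)\ge ph_0-\frac{4p^2\delta^2}N.\tag{6}$$
The last term is $O(p^2\ell^22^{-\lambda})=O(p^2)$. By Lemma 12, $\mu$ is at least the sum of (5) and (6). Finally, $h\ge\mu/p$. ∎

### 5.2 Matching the Bounds

*Proof of Theorem 1.* Inequality (4) gives $h^*\ge h_0$ for $p\ge3$. For $p=2$, all loads equal $N/2$, and Lemma 12 gives the same bound. Proposition 10 completes part 1.

Part 2 follows from Proposition 13 and Lemma 7.

For part 3, put $\nu=(m-2a)/\tau$. Then $\nu=\lambda/\tau+O(1)$, and $p\le\sqrt N$ forces $\nu\ge2$. Proposition 11 gives
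$$h^*\le(p-1)(T+1)\qquad\text{and}\qquad\bar\Delta\ge T-N/p^2.$$
Now apply Proposition 13 and use $h_0=(p-1)N/p^2$. ∎

*Proof of Theorem 3.* Apply Proposition 11 with $a=0$, $\nu=2$, and $b=\sqrt N$. By (3), $T=3$. The one-round bounds follow from that proposition and Lemma 12.

For two rounds, keep the same ownership. Processor $d\in[b-1]$ owns $I_d=[db,(d+1)b)$ and a share of $I_*=[N-b,N)$.

In the first round, processor $d$ sends its value on $(I_d,I_{d'})$ to each $d'\ne d$. It also sends processor 0 its value on $(I_d,I_*)$ and its inputs in $I_*$.

Processor 0 can now compute all outputs in $I_*$ and all values on the tiles $(I_*,I_{d'})$. It distributes them in the second round. The total volume is at most $p(p-1)+4b=N+O(\sqrt N)$. ∎

### 5.3 Related Work

The closest algorithms are PACO [7] and the cyclic one-exchange FFT described by Koopman and Bisseling [10]. Both require $p^2\mid N$. When $p$ is a power of two, the ownership in Section 4.2 is the cyclic one. Initial segments in bit-reversed order also appear in van der Hoeven's truncated Fourier transform [8].

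Bilardi, Scquizzato, and Silvestri [2] prove communication lower bounds for evaluating the FFT graph, up to constant factors. Our bounds assume no computation graph and reach the second-order term. Bounding continuous communication by a rank follows the approach of Abelson [1].

Theorem 2 is an uncertainty principle. Donoho and Stark [5], Tao [13], and Meshulam [12] bound the number of Fourier zeros of a sparse vector. Delvaux and Van Barel [4] determine the maximal rank-deficient submatrices for prime-power lengths, using the rank-one blocks that we call tiles. These results address whether a submatrix has a kernel. Theorem 2 gives the largest dimension of that kernel for every shape.

Lemma 4 is a rank version of Meshulam's subgroup induction. Lemma 5 is due to [3], and Lemmas 6 and 8 are standard discrepancy calculations. What is new, to our knowledge, is their connection to Fourier ranks and the communication bounds that follow.

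### 5.4 Discussion: Slabs, Rounds, and Dimensions

**Rounded slabs.** Let $r\ge3$, and consider an admissible ownership made of whole columns of PACO's input and output views. Some input load exceeds $N/p$ by at least $N_1/r$, and some output load exceeds it by at least $N_2/r$. By (4), $h\ge h_0+\sqrt N/(6r)$. For fixed $p$, logarithmic excess therefore requires leaving the slab contract.

**More rounds.** For fixed $p$ with $r\ge3$ and balanced ownership, further rounds cannot remove the logarithm. Suppose all messages are continuous and of fixed length. Set the inputs of $q$ to zero, and apply the proof of Lemma 12 to everything that $q$ receives. By Lemma 7, it receives at least
$$H_m(N-s_q,t_q)\ge h_0-2+\frac{\lambda-1}{2r\lceil\log r\rceil}$$
items.

**More dimensions.** The proof of Theorem 2 uses only recursion (1) with $d_v\ne0$. The character table of every abelian group of order $2^m$ has this form, because each character of an index-two subgroup has two extensions, with opposite signs on the other coset. All our lower bounds therefore hold for multidimensional DFTs with power-of-two sides, including admissible pencil and block ownerships.

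### 5.5 Limitations

The communication results assume exact arithmetic, a power-of-two length, and no replication. For general $p$, the coefficients of $p\lambda$ in our upper and lower bounds differ by a factor $O(r\log r)$. The factor three in Theorem 3 depends on exact balance. When $N/p^2$ is large, the excess is a lower-order term.

### 5.6 Conclusion

In the one-round model studied here, no admissible ownership or continuous encoding improves PACO's volume. Its divisibility requirement can be dropped at a cost of $O(\log(2N/p^2))$ items per message, and this order is necessary when the odd part of $p$ is fixed and exceeds one. The leading constant for other processor counts remains open, as does the rank formula for lengths with several prime factors.

## Appendix A: Other Prime Powers

**Theorem 14.** *Theorem 2 holds for $N=b^m$ with $b$ prime, when $\pi_m$ is base-$b$ digit reversal.*

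*Proof.* We import two results. Chebotarev's theorem (see [13]) states that every square submatrix of $\Omega_b$ is nonsingular. The theorem of [3] states that down-sets of sizes $s,t$ in the coordinatewise order on $[b]^m$ share at least $H_m(s,t)$ points.

For $\varepsilon,\eta\in[b]$, recursion (1) becomes
$$G_m[bv+\varepsilon,\ \eta N/b+u]=(\omega_b^{-\varepsilon}d_v)^\eta\,G_{m-1}[v,u].$$

*Lower bound.* Order the $b$ column blocks of a submatrix by size, $s_0\ge\dots\ge s_{b-1}$. Suppose it has $n_v$ rows of the form $bv+\varepsilon$. By Chebotarev's theorem, these rows can be recombined so that the $i$th, for $0\le i<n_v$, equals $G_{m-1}[v,\cdot]$ on block $i$ and vanishes on earlier blocks.

Put $t_i=\#\{v:n_v>i\}$. Block triangularity and induction give rank at least $\sum_iH_{m-1}(s_i,t_i)$. Both sequences are nonincreasing, so this sum is the intersection size of two down-sets of sizes $s$ and $t$. It is therefore at least $H_m(s,t)$.

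*Upper bound.* Write $s=eN/b+s'$ and $t=bt'+f$, with $e,f\in[b]$ and $0\le s'\le N/b$. Counting by the leading digit gives
$$H_m(s,t)=\begin{cases}et'+f+H_{m-1}(s',t'),&f\le e,\\ e(t'+1)+H_{m-1}(s',t'+1),&f>e.\end{cases}$$
Applying $\Omega_b^{-1}$ to each complete group of $b$ rows gives $R_m(s,bn)\le en+R_{m-1}(s',n)$ for $0\le n\le N/b$. If $f\le e$, use $n=t'$ and add the $f$ remaining rows. If $f>e$, use $n=t'+1$. Induction gives $R_m\le H_m$. ∎
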